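# The cubic price of partial feedback in optimizing immediate reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of learning a controller from 0-1 rewards when the world is known to belong to a given class of reward models. The learner sees only the reward of the action it takes. We ask how much data this costs, compared with seeing the rewards of all $K$ actions.

When exactly one action succeeds in each state, the cost is known to be a factor of about $K$. We show that for general reward models it is $K^3$. If a class can be learned to error $\epsilon$ from $n$ fully evaluated states, then it can be learned from $O(K^3n+K^2/\epsilon)$ single trials. This is optimal up to absolute constants for every $n$ and all $2^{-K}\le\epsilon\le 1/(4K)$. Permitting up to $K/16$ attempts in each state does not reduce the worst-case number of trials.

For on-line learning we prove that the worst-case ratio of mistake bounds is $\Theta(K^3)$, with no additive term or logarithmic factor.

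## Introduction

Schuurmans and Greenwald (1999) argue that optimizing immediate reward is harder than supervised learning, because a trial evaluates only one action. They also observe that prior knowledge about rewards can be used in three ways. A *model-based* learner identifies the reward model. A *direct-control* learner searches a class of controllers. A *hybrid* learner uses the class of models but ignores whatever is not needed for good control, and it can outperform both.

These observations suggest a question. How much does partial feedback cost once hybrid learners are admitted? That is, for a given class of reward models, how does the best learner that sees one reward per state compare with the best learner that sees all $K$?

The expected answer is a factor of $K$, since a random action tests any given controller once in $K$ trials. This is correct, up to logarithms, when each state has exactly one successful action. It holds in batch learning (Daniely *et al.* 2015; Hanneke *et al.* 2026a). In on-line learning the factor is $\Theta(K\ln K)$ for deterministic learners (Auer & Long 1999; Long 2020; Geneson 2021) and $\Theta(K)$ for randomized ones (Filmus *et al.* 2024).

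The closest work on general 0-1 reward models is that of Hanneke *et al.* (2026b). They prove that, with finitely many actions, the same classes are learnable under both kinds of feedback. If at most $\ell$ actions succeed in each state, their sample sizes are $\tilde O_\ell(d/\epsilon)$ and $\tilde O_\ell(Kd/\epsilon)$, where $d$ is a generalized Natarajan dimension. This again suggests a factor of $K$. However, the hidden constants depend on $\ell$, which can be as large as $K$. On-line learning of such classes was studied by Pour, Mansouri, and Ben-David (2026), who set aside the case where only success or failure is observed.

We show that the factor is $K^3$. In the hard examples it has three separate sources.

1. A full reward vector can carry order $K$ bits about the world, none of which is visible in any small group of its entries.
2. A failed trial may yield only order $1/K$ bits, since it rules out one action in $K$.
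3. Until its information arrives, the supervised learner can guess, and may fail only once in $K$ guesses.

The upper bound shows that no further factor is lost. It converts an arbitrary supervised learner into a direct-control procedure that explores uniformly at random.

We first formalize the problem and give this conversion. We then construct the hard classes, compare the two bounds, and turn to on-line learning.

## Formulation

Let $S$ be a countable set of states, $A$ a set of $K\ge2$ actions, and $M$ a class of reward models $m:S\times A\to\{0,1\}$. Action $a$ *fails* in state $s$ if $m(s,a)=0$. We call $m(s,\cdot)\in\{0,1\}^K$ the *reward vector* of $s$. Under a state distribution $P$, a controller $c:S\to A$ has error
$$\mathrm{err}_P(c)=P\{s: m(s,c(s))=0\},$$
which is one minus its expected reward.

**Problem: Batch learning with $b$ attempts.** The learner knows $M$ and $\epsilon$, and observes independent states from $P$. In each state it may try up to $b$ actions, adaptively, and see their rewards. For every $P$ and every $m\in M$, it must return a controller of error at most $\epsilon$ with probability at least $3/4$.

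Let $N_b(M,\epsilon)$ be the least number of training states that suffices. Thus $N_1$ is the data-complexity of reward learning, and $N_K$ that of *supervised* learning. Learners may randomize and may return any controller. We place no limit on computation. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

We assume throughout that $\epsilon\le1/(4K)$. Errors of order $1/K$ can sometimes be reached with no data at all: if one arbitrary action fails in each state, a blind guess has expected error $1/K$.

## Direct control from a supervised learner

Suppose that $N_K(M,\epsilon)\le n$, where $n\ge1$. Fix a successful supervised learner that uses $n$ examples, and let it return an arbitrary controller on inconsistent samples. Fix also a state $s_0$, and put
$$\alpha=4K\epsilon,\qquad r=\lceil4\alpha n\rceil,\qquad h(N)=r\left(3K+\ln\frac Nr\right)\quad\text{for }N\ge r.$$

We first generate candidate controllers by giving this learner invented data. Running a learner on all labelings of a sample is a familiar device (Hopkins *et al.* 2022). We combine it with the idea of placing most of the probability on one state (Ehrenfeucht *et al.* 1989), so that only about $r$ reward vectors have to be invented.

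**Procedure: Guess.** The input is a finite nonempty set $Z\subseteq S$. Mark each of $n$ positions independently with probability $\alpha$, and let $u$ be the number marked. Choose uniformly among all multisets of size $u$ from $Z\times\{0,1\}^K$, and place the chosen multiset in the marked positions in random order. Choose one uniform $y_0\in\{0,1\}^K$ and place $(s_0,y_0)$ in every other position. Run the supervised learner and return its controller, restricted to $Z$.

**Proposition 1.** Let $N\ge\max(|Z|,r)$. For every $m\in M$ and every distribution $Q$ on $Z$, Guess returns a controller with $\mathrm{err}_Q\le1/(4K)$ with probability at least $e^{-h(N)}$.

(Proof) Let $P=(1-\alpha)\delta_{s_0}+\alpha Q$. Generate a true sample from $P$ by marking positions as above, drawing the marked states from $Q$, and putting $s_0$ elsewhere. Markov's inequality gives $\Pr[u>r]\le1/4$. So with probability at least $1/2$ we have both $u\le r$ and $\mathrm{err}_P\le\epsilon$. The latter implies $\mathrm{err}_Q\le\epsilon/\alpha=1/(4K)$.

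Given the marks and the multiset of marked examples, the true sample is ordered at random, exactly as in Guess. There are at most $D=\binom{2^KN+r}{r}$ multisets of size at most $r$. So when $u\le r$, Guess chooses any particular multiset and $y_0$ with probability at least $1/(2^KD)$. It therefore succeeds with probability at least $1/(2^{K+1}D)$. Since $D\le(e2^{K+1}N/r)^r$ and $1+2(K+1)\ln2\le3K$, this is at least $e^{-h(N)}$. ∎

No candidate need be perfect, so we discount the candidates that fail instead of discarding them, as in weighted majority (Littlestone & Warmuth 1994).

**Procedure: Vote.** The input is a sequence of states $s_1,\dots,s_N$ and sets $F_1,\dots,F_N\subseteq A$. Give each controller on $Z=\{s_1,\dots,s_N\}$ a weight equal to its probability under Guess. At step $t$:

1. Let $p_t(a)$ be the fraction of the current weight on controllers with $c(s_t)=a$.
2. Call $a$ *popular* if $p_t(a)\ge1/(2K)$. Output the distribution $q_t$ obtained by conditioning $p_t$ on the popular actions.
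3. Halve the weight of each controller whose action at $s_t$ is popular and lies in $F_t$.

Note that $q_t$ does not depend on $F_t,\dots,F_N$.

**Proposition 2.** Let $N\ge r$. Suppose some $m\in M$ has $m(s_t,a)=0$ for all $t$ and all $a\in F_t$. Then $\sum_tq_t(F_t)\le14\,h(N)$.

(Proof) Let $x_t$ be the $p_t$-mass of the popular actions in $F_t$. Put $X=\sum_tx_t$ and $U=\{t:x_t>0\}$. Unpopular actions have total mass below $1/2$, so $q_t(F_t)\le2x_t$. We may therefore assume that $U$ is nonempty. Each positive $x_t$ is at least $1/(2K)$, so $|U|\le2KX$.

Apply Proposition 1 to the empirical distribution of $(s_t)_{t\in U}$. Controllers of total initial weight at least $e^{-h(N)}$ fail at no more than $|U|/(4K)\le X/2$ of these steps. Each of them is halved at most $X/2$ times. The final total weight is $\prod_t(1-x_t/2)$, and hence
$$e^{-h(N)}\,2^{-X/2}\le e^{-X/2}.$$
Thus $X\le2h(N)/(1-\ln2)\le7h(N)$. ∎

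Vote needs its states in advance. This is no obstacle, because exploration need not depend on Vote.

**Procedure: Vote-learn.** In each of $N-1$ training states, try a uniformly random set of $b$ actions and record the set that failed. Choose $\tau$ uniformly from $\{1,\dots,N\}$. To define $c(s)$, insert $s$ at position $\tau$ of the training sequence, run Vote with the recorded sets until it outputs $q_\tau$, and draw $c(s)$ from $q_\tau$.

**Proposition 3.** If $N_K(M,\epsilon)\le n$, then for every $1\le b\le K$,
$$N_b(M,\epsilon)=O\!\left(\frac1b\Big(K^3n+\frac{K^2}{\epsilon}\Big)\Big(1+\frac{\ln(1/\epsilon)}K\Big)\right).$$

(Proof) Draw $N$ independent states, try a random set of $b$ actions in each, and run Vote on the observed failures $F_t$. Let $\Phi_t$ be the set of *all* actions that fail at $s_t$. Inserting an independent test state into the training sequence gives $N$ independent states. So the expected error of Vote-learn is $\frac1N\sum_t\mathrm E\,q_t(\Phi_t)$.

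The actions tried at step $t$ are independent of the states and of $q_t$. Hence $\mathrm E\,q_t(F_t)=\frac bK\,\mathrm E\,q_t(\Phi_t)$. By Proposition 2, the expected error is at most $14Kh(N)/(bN)$.

Put $\Lambda=K+\ln(1/\epsilon)$ and $N=r\lceil1000K\Lambda/(b\epsilon)\rceil$. Then $\ln(N/r)\le2\Lambda+\ln2000$ and $\Lambda\ge4$, so $h(N)\le7r\Lambda$. The expected error is then below $\epsilon/4$, and Markov's inequality gives the required reliability. Finally, $r\le1+16K\epsilon n$. ∎

The last factor in Proposition 3 is less than $2$ whenever $\epsilon\ge2^{-K}$. For smaller $\epsilon$, the next proposition shows that it can be capped at $K$. The proof uses the one-inclusion method (Haussler, Littlestone, & Warmuth 1994), in a form related to list learning (Charikar & Pabbaraju 2023).

**Proposition 4.** If $N_K(M,\epsilon)\le n$, then $N_1(M,\epsilon)=O(K^4n+K^3/\epsilon)$.

(Proof) Let $z=(s_1,\dots,s_u)$ be a sequence of states, with repetitions allowed. Let $V(z)\subseteq A^u$ consist of the action sequences that fail at every position under some single model in $M$. Call $z$ *uncoverable* if $V(z)=A^u$, and let $d$ be the supremum of the lengths of uncoverable sequences. (With one state, $d+1$ is the size of the minimal cover of Schuurmans and Greenwald.)

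*Bounding $d$.* Let $z$ be uncoverable, with length $u\ge r$. Run Vote with $F_t=\{a_t\}$, where $a_t$ maximizes $q_t$. Some model makes all these actions fail, so $u/K\le14h(u)$ by Proposition 2. Thus $x=u/r$ satisfies $x\le42K^2+14K\sqrt x$. It follows that $d\le289K^2r$.

*Counting lines.* A *line* in $A^u$ is a set of $K$ points that differ in just one coordinate. Suppose $W\subseteq A^u$ projects onto $A^I$ for no coordinate set $I$ with $|I|>d$. We claim that $W$ contains at most $d|W|$ lines.

We use induction on $u$, for all $d$ at once; the case $u=0$ is trivial. Let $W_j\subseteq A^{u-1}$ be the set of prefixes with at least $j$ extensions in $W$, so that $|W|=\sum_{j=1}^K|W_j|$. Exactly $|W_K|$ lines of $W$ run in the last direction. A line of $A^{u-1}$ with $j$ parallel copies in $W$ lies in each of $W_1,\dots,W_j$. Every $W_j$ satisfies the hypothesis, and $W_K$, if nonempty, satisfies it with $d-1\ge0$. So the number of lines is at most
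$$|W_K|+d\sum_{j<K}|W_j|+(d-1)|W_K|=d|W|.$$

The claim applies to every subset of $V(z)$. By Hall's theorem, the lines contained in $V(z)$ can each be assigned to one of their points so that no point receives more than $d$. Fix such an assignment for each $z$.

*The learner.* Try one uniform action in each of $N-1$ states. To define $c(s)$, insert $s$ at a uniform position and delete the states whose trials succeeded. Call the result $z$. The recorded actions, with a free coordinate for $s$, form a line. If this line lies in $V(z)$, read $c(s)$ from its assigned point. Otherwise read $c(s)$ from its first point outside $V(z)$.

Now take $N$ independent trials $(s_t,a_t)$ and leave out each in turn. The failed trials form a point $v$ of the corresponding set $V(z)$. If trial $t$ failed, the rule can choose $a_t$ at $s_t$ only when its line is assigned to $v$. This happens for at most $d$ values of $t$. Since $a_t$ is uniform and independent of the rule's choice, the expected error is at most $Kd/N$. Taking $N=O(K^3r/\epsilon)$ finishes the proof. ∎

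## Hiding the reward model

We now construct classes on which this conversion is optimal. Matrix A shows how a reward vector can carry information that no single trial detects. Its columns are the possible rewards of two actions, given a hidden bit $w$.

| (A) | $w=0$ | $w=0$ | $w=1$ | $w=1$ |
|---|---|---|---|---|
| $a_1$ | 0 | 1 | 0 | 1 |
| $a_2$ | 0 | 1 | 1 | 0 |

Suppose the world chooses between the two permitted columns independently in each state. Then the pair of rewards determines $w$, while either reward alone is a fair coin. To withstand several attempts, we replace this parity by coset coding (Ozarow & Wyner 1984).

Let $K\ge144$ and $k=\lfloor K/3\rfloor$, so that $k\ge48$ and $K/16\le k/5$. Fix a $k\times2k$ matrix $H$ over $\mathbb F_2$ in which every nonempty sum of rows has more than $k/5$ ones. A random matrix has this property with positive probability, since each of the $2^k-1$ sums violates it with probability below $2^{-k}$. (The binary entropy of $1/10$ is less than half a bit.)

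Let $z$ be uniform subject to $Hz=w$. No nonzero vector with at most $k/5$ ones lies in the row space of $H$, so every nonempty parity of at most $k/5$ entries of $z$ is unbiased. Therefore any $b\le k/5$ entries of $z$ are independent fair bits, even when chosen adaptively.

**The class $M_G$.** There are $k$ *working* actions and $2k$ *code* actions. Any remaining actions always fail. A state is a triple $(i,\sigma,j)$, where

- $i\in\{1,\dots,G\}$ is its *block*;
- $\sigma$ is its *table*, a map from $\{0,1\}^k$ to the working actions;
- $j\in\mathbb N$ is its *tag*.

A model belongs to $M_G$ if there are *keys* $w_1,\dots,w_G\in\{0,1\}^k$ such that in every state $(i,\sigma,j)$:

1. the rewards $z$ of the code actions satisfy $Hz=w_i$;
2. at most one working action fails;
3. the *protected* action $\sigma(w_i)$ succeeds.

**Proposition 5.** If $n\ge1$ and $G=\max(1,\lfloor k\epsilon n/2\rfloor)$, then $N_K(M_G,\epsilon)\le n$.

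(Proof) One reward vector reveals the key of its block. Take the protected action in all observed blocks, and a uniformly random working action elsewhere. If $G=1$ the error is zero. Otherwise let $P_i$ be the probability of block $i$. The expected error is at most
$$\frac1k\sum_iP_i(1-P_i)^n\le\frac G{ekn}<\frac\epsilon4,$$
and Markov's inequality applies. ∎

For the lower bound we draw a model from $M_G$ at random, using a parameter $0<\eta\le1/(2k)$. The keys are independent and uniform. Independently in each state, the code rewards are uniform subject to $Hz=w_i$. Each state also has an independent *trap*, which equals each working action with probability $\eta$ and is otherwise absent. The trap fails unless it is protected, and the other working actions succeed. Thus, given the keys, every unprotected action fails with probability at least $\eta$.

**Proposition 6.** Let $b\le k/5$. Suppose a learner makes up to $b$ attempts in each of $T$ states that have distinct fixed tags and independent uniform blocks and tables. Let $c$ be its output. Then for each tag $j$ and an independent uniform pair $(i,\sigma)$,
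$$\Pr[c(i,\sigma,j)=\sigma(w_i)]\le\frac2k+\frac{8\eta bT}{k^2G}.$$

(Proof) Fix the learner's random choices. The difficulty is that an adaptive learner can concentrate its trials on a few promising keys. We control this by introducing an observer who sees everything the learner sees and also receives hints.

After each state, the observer repeats the following step for as long as possible. If some unexposed block has a candidate key of posterior probability $p>k^{-2}$, the observer asks whether that candidate is correct. If it is, the block becomes *exposed*. Each answer exposes a block or removes a candidate, so the questioning ends.

Given the past, each observation depends on only one key. So the observer's posterior remains a product over blocks. Before each state, and at the end, the posterior $\pi$ of every unexposed key satisfies $\max_w\pi(w)\le k^{-2}$.

For such a $\pi$ and a fresh table $\sigma$, put $\beta=\max_a\pi(\sigma^{-1}(a))$. Each $\pi(\sigma^{-1}(a))$ has mean $1/k$, and their variances sum to at most $\sum_w\pi(w)^2\le k^{-2}$. Consequently
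$$\mathrm E\,\beta\le\frac1k+\Big(\sum_a\mathrm{Var}\,\pi(\sigma^{-1}(a))\Big)^{1/2}\le\frac2k.\tag{1}$$

*Information from trials.* Fix the past and a new state $(i,\sigma,j)$. The state itself is independent of the keys. If block $i$ is exposed, the trials tell the observer nothing further about the keys.

Otherwise let $y$ be the transcript of actions and rewards in this state, and let $U(y)$ be the set of working actions tried. Write $P_w$ for the law of $y$ when $w_i=w$. Write $P_*$ for its law when the code rewards are fair bits and no action is protected.

If $y$ shows a working action failing, then $P_w(y)/P_*(y)$ is $0$ or $1$. If it does not, the ratio is $1$ unless $\sigma(w)\in U(y)$. In that case the ratio is $1+\rho$, where
$$\rho=\frac{\eta}{1-\eta|U(y)|}\le\frac{10}9\eta.$$
Since $(1+\rho)\ln(1+\rho)\le2\eta$, we obtain
$$\mathrm{KL}(P_w\,\|\,P_*)\le2\eta\,P_*\{y:\sigma(w)\in U(y)\}.$$

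The mutual information between the key and $y$ is at most the $\pi$-average of this divergence. Because $P_*$ does not depend on $w$ and $|U(y)|\le b$, this average is at most $2\eta b\beta$. By (1), all the trials together supply at most $4\eta bT/k$ nats.

*Information from hints.* A question whose answer is "yes" with probability $p>k^{-2}$ supplies at most $p\ln(e/p)\le p\ln(ek^2)$ nats. Let $X$ be the final number of exposed blocks. The expected sum of the values $p$ is the expected number of "yes" answers, which is $\mathrm EX$. So the hints supply at most $\ln(ek^2)\,\mathrm EX$ nats.

*Combining the two.* The keys begin with entropy $Gk\ln2$. Their final posterior has entropy at most $(G-X)k\ln2$. By the chain rule,
$$k\ln2\cdot\mathrm EX\le\frac{4\eta bT}k+\ln(ek^2)\,\mathrm EX.$$
For $k\ge48$ we have $k\ln2-\ln(ek^2)\ge k/2$, and so $\mathrm EX\le8\eta bT/k^2$.

The test block is exposed with probability $\mathrm EX/G$. The observer knows $c$, so in an unexposed block (1) bounds the probability that $c$ takes the protected action by $2/k$. ∎

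**Proposition 7.** If $1\le b\le K/16$, then $N_b(M_G,\epsilon)>Gk^2/(512\,b\epsilon)$.

(Proof) Let $T\le Gk^2/(512\,b\epsilon)$. Put $\eta=4\epsilon$, which is at most $1/(2k)$. Let $P$ be uniform on the states with tags in $\{1,\dots,J\}$. As $J\to\infty$, the training tags are distinct with probability tending to one. Condition on any distinct tags.

Let $g$ be the $P$-mass of the states in which the output $c$ takes the protected action. Proposition 6 gives $\mathrm Eg\le\frac1{24}+\frac1{16}<\frac18$. Hence $g\le1/2$ with probability at least $3/4$.

Now condition on the keys and on a training run with $g\le1/2$. The reward vectors of the unvisited states are still independent, with their original laws. Their contribution to $\mathrm{err}_P(c)$ has mean at least $4\epsilon(\frac12-T/J)$ and variance at most $1/J$. By Chebyshev's inequality, it exceeds $\epsilon$ with probability tending to one.

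The learner therefore fails with probability at least $3/4-o(1)$, averaged over the random model. For large $J$, some fixed model makes it fail with probability greater than $1/4$. ∎

## Comparison

The bounds of the last two sections now meet.

**Proposition 8 (Optimality).** Let $K\ge144$, $1\le b\le K/16$, $n\ge1$ and $2^{-K}\le\epsilon\le1/(4K)$. Among classes with $K$ actions,
$$\max\{N_b(M,\epsilon):N_K(M,\epsilon)\le n\}=\Theta\!\left(\frac1b\Big(K^3n+\frac{K^2}\epsilon\Big)\right).$$
The lower bound also holds for all smaller $\epsilon$.

(Proof) The upper bound is Proposition 3. The value of $G$ in Proposition 5 is at least $(1+k\epsilon n/2)/3$, and substituting it into Proposition 7 gives the lower bound. ∎

The additive term matters only for classes that can be learned from fewer than $1/(K\epsilon)$ supervised examples. Note also that the number of *trials* allowed, $bN_b$, has the same order for every $b$ in this range. A learner that sees a sixteenth of each reward vector, and chooses which sixteenth, can still need order $K^2$ times as many states as one that sees all of it.

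The class $M_G$ shows how the three learning approaches enter the result. Model-based learning is impossible even with full feedback, because traps and code rewards vary arbitrarily from state to state. The supervised learner of Proposition 5 is a hybrid: it uses the models to decode the keys and ignores every other detail.

Under partial feedback, knowledge of the code is worth only a constant factor. Consider the $2^{kG}$ controllers $(i,\sigma,j)\mapsto\sigma(w_i)$. Explore uniformly, and return any of them that has never been seen to fail. By a union bound, this direct-control learner needs $O(KkG/\epsilon)$ trials, which matches Proposition 7 for $b=1$.

## On-line learning

The same price appears when every action counts. Here a model $m\in M$ and a finite sequence of states are fixed in advance, unknown to the learner, which takes one action in each state.

Let $L_1(M)$ be the infimum, over learners that see only their own rewards, of the worst-case expected number of failures. Define $L_K(M)$ in the same way for learners that see the whole reward vector after acting. Randomization is known to help with this kind of full feedback (Raman, Subedi, & Tewari 2024).

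Fix a supervised learner with at most $L$ expected failures. A *history* $\gamma$ is a list of states with their reward vectors. Since this feedback does not depend on the learner's actions, its action in state $s$ after history $\gamma$ has a well-defined distribution $p(\cdot\mid\gamma,s)$. We adapt the weighted copies of Auer and Long (1999).

**Procedure: Branch-learn.** Keep a weighted collection of histories, starting with the empty history at weight $1$. In state $s$, take an action $a$ that maximizes the weighted average of $p(a\mid\gamma,s)$. If it succeeds, change nothing. If it fails, replace each history $\gamma$ of weight $v$ by

- $\gamma$ itself, with weight $v\,(1-p(a\mid\gamma,s))$, and
- the $2^{K-1}$ extensions of $\gamma$ by a pair $(s,y)$ with $y_a=0$, each with weight $v/(K2^K)$.

On inconsistent histories, define $p$ arbitrarily.

**Proposition 9.** Every class satisfies $L_1(M)\le45K^3L_K(M)$. For $K\ge144$ and every $G\ge1$, we have $L_K(M_G)\le G/k$ and $L_1(M_G)=\Omega(Gk^2)$. Hence the worst-case ratio is $\Theta(K^3)$.

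(Proof) The chosen action has weighted average probability at least $1/K$. So each failure multiplies the total weight by at most $1-\frac1K+\frac1{2K}=1-\frac1{2K}$.

Follow one history through the failures. Keep it unchanged when $p(a\mid\gamma,s)\le1/(8K)$, and otherwise extend it by the true reward vector. This history is always consistent with $m$. Each extension adds more than $1/(8K)$ to the supervised learner's expected failures along it, so there are at most $8KL$ extensions. After $f$ failures, comparing its weight with the total gives
$$\Big(1-\frac1{8K}\Big)^f(K2^K)^{-8KL}\le e^{-f/(2K)}.$$
Since $1-\frac1{8K}\ge e^{-1/(4K)}$, we conclude that $f\le32K^2L\ln(K2^K)\le45K^3L$.

On $M_G$, a supervised learner can take a random working action at its first visit to each block, and the protected action afterwards. Thus $L_K(M_G)\le G/k$.

For partial feedback, draw the random model with $\eta=1/(2k)$. Present $T=\lfloor Gk^3/64\rfloor$ states with distinct tags and independent uniform blocks and tables. Apply Proposition 6 with $b=1$ to the states preceding any given round. In that round, the learner takes the protected action with probability at most $\frac1{24}+\frac1{16}<\frac18$. It therefore fails with probability at least $7\eta/8$. The expected number of failures is at least $7T/(16k)=\Omega(Gk^2)$, and some fixed model and sequence do at least as badly. ∎

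This proof also isolates the third factor of $K$ mentioned in the introduction. If the supervised learner must be deterministic, there are at most $L$ extensions, and so $f=O(K^2L)$. On $M_G$ a deterministic supervised learner needs at most $G$ failures. The price relative to deterministic supervised learners is therefore $\Theta(K^2)$.

## Conclusions

When prior knowledge is an arbitrary class of 0-1 reward models, partial feedback can cost a factor of $K^3$, rather than the factor of $K$ found in classification. The extra cost comes from knowledge that relates the rewards of different actions in the *same* state. A hybrid learner can exploit such knowledge when it sees whole reward vectors, but may be unable to use it when it sees only parts of them. Uniform exploration and a weighted vote over candidate controllers attain the optimal worst-case batch bound.

**Future work.** Two ranges of the batch problem remain unsettled. (1) When $\ln(1/\epsilon)$ is much larger than $K$, our bounds place the coefficient of $n$ only between $K^3$ and $\min\{K^4,\,K^2\ln(1/\epsilon)\}$, up to constants. (2) We have not determined how the price falls from $K^2$ to $1$ as the number of attempts rises from $K/16$ to $K$. The hard classes are also deliberately constructed, and it would be useful to know which natural conditions on a class of reward models restore a linear price.
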